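# Counting the colorful solutions of posynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the colorful interior of $n$ polyhedral cones of $\mathbb R^n$, pointed or not, is either empty or a disjoint union of $2^k$ open simplicial cones, and we determine $k$. Each of these cones yields, by convex programming, a different solution of every strictly feasible classical or tropical posynomial system with the given exponents. When the colorful interior is nonempty, we characterize the exponents for which all solutions arise in this way.

## 1 Introduction

Let $S_1,\dots,S_n$ be nonempty finite families of vectors of $\mathbb R^n$, called *exponents*. The members of $S_i$ have *color* $i$, and the disjoint union $\mathbf S$ of the families is the *support*. A *classical posynomial system* with this support reads
$$\sum_{a\in S_i}c_a\,x_1^{a_1}\cdots x_n^{a_n}=1\qquad\text{for all } i\in[n]:=\{1,\dots,n\},$$
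with positive coefficients and unknowns. Setting $X=\log x$ and $\gamma_a=\log c_a$ turns it into $f(X)=0$, where
$$f_i(X)=\log\sum_{a\in S_i}\exp(\gamma_a+\langle a,X\rangle).$$
A *tropical posynomial system* is the equation $f(X)=0$ for
$$f_i(X)=\max_{a\in S_i}\,(\gamma_a+\langle a,X\rangle).$$
Bellman equations and linear complementarity problems are of this type. In both settings the $f_i$ are convex, and we call the system *strictly feasible* if some point makes all of them negative.

Akian, Allamigeon, Boyet and Gaubert [1] showed that solving either kind of system is NP-hard, and found a tractable case. Put
$$C_i=\operatorname{cone}(S_i),\qquad C=\sum_i C_i,\qquad \widehat C_i=\sum_{j\ne i}C_j,\qquad L=\bigcap_i\widehat C_i ,$$
an empty sum being $\{0\}$. The *colorful interior* is
$$\operatorname{colint}\mathbf S=C\setminus\bigcup_i\widehat C_i ,$$
and its elements are the *colorful vectors*. They proved that, for a colorful vector $y$, the optimal points of the convex program
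$$\text{maximize }\langle y,X\rangle\quad\text{subject to}\quad f(X)\le 0 \tag{CP$_y$}$$
solve the system. In the classical case they assume that the exponents are *pointed*, that is, contained in an open halfspace bounded by a linear hyperplane. For pointed exponents, they also deduced from the work of Lawrence and Soltan [11] that the colorful interior is empty or an open simplicial cone.

Pointedness fails, for instance, whenever the feasible set of (CP$_y$) is nonempty and bounded. About the shape of the colorful interior in the non-pointed case, [1] records only that it can be disconnected. We ask how many components it can have, and what they tell us about the solutions of the system.

We first show that every component is an open simplicial cone (Section 2). Our main result is that the number of components is zero or a power of two, $2^k$, where $k$ counts certain strongly connected classes of a digraph on the colors (Section 3). Given one colorful vector, we can compute $k$ and a point of any component in polynomial time.

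The components give $2^k$ distinct solutions of every strictly feasible system, and we obtain a necessary and sufficient condition for there to be no others (Section 4). It holds in particular when $L=\{0\}$, in which case no colorful vector has to be supplied. This gives coupled systems with arbitrarily many monomials that have exactly two positive solutions, both obtained by geometric programming (Section 5).

For comparison, the criteria of [8,14] for generalized polynomial systems concern the existence of exactly one positive solution. Exact counts larger than one are known for linear complementarity problems whose matrix has negative principal minors [10].

## 2 Every component of the colorful interior is a simplicial cone

Inequalities between vectors, strict or not, hold entrywise. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors. "Component" means connected component.

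A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. We use two standard facts [3, Chapters 2 and 6], counting all $1\times1$ matrices as irreducible.

- **(Z1)** If $M$ is a Z-matrix, and $M\lambda>0$ or $M^{\top}\lambda>0$ for some $\lambda\ge0$, then $M$ is invertible and $M^{-1}\ge0$.
- **(Z2)** An irreducible Z-matrix has a simple real eigenvalue with positive left and right eigenvectors. Every nonnegative eigenvector belongs to this eigenvalue.

For $\mu\in\mathbb R_{\ge0}^{\mathbf S}$, let $G(\mu)$ be the matrix with columns $g_j(\mu)=\sum_{a\in S_j}\mu_a a$, and let $\operatorname{cone}G(\mu)$ be the cone they generate. Let
$$K_i=\{h:\langle h,v\rangle\le0\text{ for all }v\in\widehat C_i\}.$$
A *separator* is an $n\times n$ matrix $H$ whose $i$-th row $h_i$ lies in $K_i$ for every $i$. For a separator $H$, every product $HG(\mu)$ is a Z-matrix.

This use of Z-matrices comes from the work of Mangasarian [13] and of Cottle and Pang [6] on complementarity problems solvable by one linear program.

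**Lemma 1.**

1. *Let $H$ be a separator with $Hy>0$ for some $y\in C$. Then $H$ is invertible, and every $v$ with $Hv>0$ is colorful. Every colorful vector $y$ admits such an $H$, so $\operatorname{colint}\mathbf S$ is open.*
2. *If $\operatorname{cone}G(\mu)$ meets a component $\Gamma$ of $\operatorname{colint}\mathbf S$, then $G(\mu)$ is invertible and $\Gamma\subset\operatorname{int}\operatorname{cone}G(\mu)$.*

*Proof.* Write $y=G\lambda$ with $G=G(\mu)$ and $\lambda\ge0$. By (Z1), $HG$ has a nonnegative inverse, so $H$ and $G$ are invertible. If $Hv>0$, then $v=G(HG)^{-1}Hv$ lies in $C$, and $\langle h_i,v\rangle>0$ excludes $v\in\widehat C_i$. Conversely, if $y$ is colorful, Farkas' lemma gives $h_i\in K_i$ with $\langle h_i,y\rangle>0$ for each $i$.

The same argument proves the invertibility in (2). The boundary of the simplicial cone $\operatorname{cone}G(\mu)$ lies in $\bigcup_i\widehat C_i$, so the connected set $\Gamma$ lies in its interior. ∎

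Consider the following relatively open subsets of $\mathbb R_{\ge 0}^{\mathbf S}$:
$$\Omega=\{\mu: G(\mu)^{\top}z>0\text{ for some }z\},\qquad \Omega^{\times}=\{\mu:\det G(\mu)\ne0\}\subset\Omega .$$
By Gordan's theorem, $\mu\notin\Omega$ if and only if $G(\mu)\lambda=0$ for some nonzero $\lambda\ge0$. For a component $\Gamma$ of the colorful interior, let $\Omega_\Gamma$ be the set of $\mu$ such that $\operatorname{cone}G(\mu)$ meets $\Gamma$, or equivalently contains it.

**Lemma 2.** *The set $\Omega_\Gamma$ is a component of $\Omega$, and also of $\Omega^\times$.*

*Proof.* Fix $y\in\Gamma$. By Lemma 1,
$$\Omega_\Gamma=\{\mu\in\Omega^\times: G(\mu)^{-1}y>0\},$$
which is relatively open. It is obtained from the nonempty convex set $\{\mu\ge0:G(\mu)\mathbf 1=y\}$ by multiplying the weights of each color by an arbitrary positive number. Hence it is connected.

It remains to show that it is closed in $\Omega$. Let $\mu^m\to\mu\in\Omega$, with $y=G(\mu^m)\lambda^m$ and $\lambda^m\ge0$. The sequence $(\lambda^m)$ is bounded, since otherwise normalizing it would give a nonzero $\lambda\ge 0$ with $G(\mu)\lambda=0$. Passing to a limit point gives $y\in\operatorname{cone}G(\mu)$. ∎

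A *facet matrix* of $\Gamma$ is a separator $H$ with the following two properties:

- $\Gamma=\{v:Hv>0\}$;
- for every $i$, there is $\mu^i\in\Omega_\Gamma$ such that $\langle h_i,g_j(\mu^i)\rangle=0$ for all $j\neq i$.

We construct it by linear programming, in the spirit of the procedure of Dantzig and Veinott for uncovering Leontief systems [7].

**Proposition 3.** *Every component $\Gamma$ has a facet matrix, and is therefore an open simplicial cone. Distinct components have disjoint sets $\Omega_\Gamma$.*

*Proof.* Take $y\in\Gamma$ and write $y=\sum_j g_j$ with $g_j\in C_j$. Fix $i$. The real numbers $t$ such that $y-tg_i\in\widehat C_i$ form a closed interval containing $1$ but not $0$. Its minimum $t_i$ is thus positive. Linear programming duality gives $h_i\in K_i$ with
$$\langle h_i,g_i\rangle=1,\qquad \langle h_i,y\rangle=t_i .$$

Write $y=t_ig_i+\sum_{j\ne i}g'_j$ with $g_j'\in C_j$. These $n$ summands are the columns of a matrix $G(\mu^i)$ with $\mu^i\in\Omega_\Gamma$. The numbers $\langle h_i,g'_j\rangle$ are nonpositive and sum to zero, so they vanish. Hence
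$$\Gamma\subset\operatorname{int}\operatorname{cone}G(\mu^i)\subset\{v:\langle h_i,v\rangle>0\}. \tag{1}$$
Thus $\Gamma\subset\{v:Hv>0\}$. By Lemma 1, the latter is a connected set of colorful vectors, so equality holds.

If $\Omega_{\Gamma'}$ meets $\Omega_\Gamma$, the two sets coincide by Lemma 2. Then (1) also holds with $\Gamma'$ in place of $\Gamma$, for every $i$, and so $\Gamma'=\Gamma$. ∎

The next result produces colorful vectors.

**Proposition 4.** *If $L=\{0\}$, then $\operatorname{cone}G(\mu)$ contains a colorful vector for every $\mu\in\Omega$. For rational data, such a vector can be computed in polynomial time.*

*Proof.* Let $G=G(\mu)$ and choose $z$ with $G^\top z>0$. The polar cone of $L$ is $K_1+\dots+K_n$, so this sum is $\mathbb R^n$. Write $z=\sum_i h_i$ with $h_i\in K_i$, and let $H$ be the separator with these rows. The Z-matrix $HG$ satisfies
$$(HG)^\top\mathbf 1=G^\top z>0.$$
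By (Z1), $y=G(HG)^{-1}\mathbf 1$ lies in $\operatorname{cone}G$. Since $Hy=\mathbf 1$, it is colorful. Both $z$ and $H$ are found by linear programming. ∎

The conjecture of [1] amounts to saying that, for cones over compact convex sets, $L=\{0\}$ forces the colorful interior to be nonempty. That statement already follows from Berge's theorem [2]: if $n$ compact convex sets have a convex union and any $n-1$ of them meet, then all of them meet. See also the related theorem of Lehel and Tóth on hollows [12]. Proposition 4 is an effective polyhedral version that needs no pointedness.

## 3 The number of components is a power of two

Throughout this section, we assume that $\operatorname{colint}\mathbf S\neq\varnothing$.

For $J\subset[n]$, let $V_J$ be the span of the exponents with color in $J$. Since $\Omega^\times\neq\varnothing$, we have $\dim V_J\ge|J|$. We call $J$ *tight* if equality holds. For any facet matrix $H$,
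$$J\text{ is tight}\iff h_i\perp V_J\ \text{ for all } i\notin J. \tag{2}$$
Indeed, if $J$ is tight and $i\notin J$, the independent vectors $g_j(\mu^i)$, $j\in J$, span $V_J$ and are orthogonal to $h_i$. The converse holds because $H$ is invertible.

The *digraph* of $H$ has node set $[n]$, and an arc $j\to i$ whenever $i\ne j$ and $\langle h_i,a\rangle\ne0$ for some $a\in S_j$. By (2), the sets that no arc leaves are exactly the tight sets. The strongly connected components of the digraph therefore depend only on $\mathbf S$. We call them *classes*.

The support is *irreducible* if there is only one class, that is, if the only tight sets are $\varnothing$ and $[n]$. In that case, $HG(\mu)$ is an irreducible Z-matrix for every facet matrix $H$ and every $\mu>0$.

Fix a component $\Gamma^0$ with facet matrix $H^0$, and replace each exponent $a$ by $H^0a$. This is a linear change of the variables $X$. In the new coordinates, the identity is a facet matrix, and
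$$\Gamma^0=\mathbb R^n_{>0},\qquad \mathbb R_{\ge0}^n\subset C,\qquad a_i\le0\ \text{ for all } a\in S_j,\ i\ne j. \tag{3}$$
We identify $\mathbb R^J$ with a coordinate subspace. By (2), $V_J=\mathbb R^J$ for every tight set $J$. Unless otherwise stated, arcs refer to the digraph of the identity.

**Proposition 5.** *Let $\mathbf S$ be irreducible.*

1. *If $C=\mathbb R^n$, then $\Omega\ne\Omega_{\Gamma^0}$.*
2. *The colorful interior has at most two components. It has two if and only if $C=\mathbb R^n$ and $L=\{0\}$, and their closures then meet only at $0$.*

*Proof.* Suppose $C=\mathbb R^n$. Expressing $-\mathbf 1-\sum_{a\in\mathbf S} a$ as a nonnegative combination of exponents, we obtain $\mu>0$ with $G(\mu)\mathbf 1=-\mathbf 1$. By (Z2), there is $z>0$ with $G(\mu)^\top z=-z$. Thus $\mu\in\Omega$, and $\operatorname{cone}G(\mu)$ contains no positive vector. This proves (1). If moreover $L=\{0\}$, Proposition 4 gives a colorful vector outside $\Gamma^0$.

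Conversely, suppose that there is a component $\Gamma\neq\Gamma^0$. The relatively open sets $\Omega_{\Gamma^0}$ and $\Omega_\Gamma$ contain positive points. By Lemma 2 and Proposition 3, a segment joining two such points leaves $\Omega$. So there is $\mu^*>0$ such that $G^*=G(\mu^*)$ has a nonzero nonnegative kernel vector. By (Z2), this vector is positive and $G^*$ has rank $n-1$. After rescaling the weights of each color, we may assume
$$G^*\mathbf 1=\sum_{a\in\mathbf S}\mu^*_aa=0 .$$
Consequently $C$ is a linear subspace, and $C=\mathbb R^n$ by (3).

Let $E$ be the hyperplane $\operatorname{im}G^*$. Consider any component $\Gamma'$, with facet matrix $H$. Applying (Z2) to $HG^*$ gives $z>0$ with $z^\top HG^*=0$. The linear form $v\mapsto z^\top Hv$ vanishes on $E$ and is positive on $\overline{\Gamma'}\setminus\{0\}$. So this set lies strictly on one side of $E$.

We claim that each side contains at most one component. Let $\Gamma'$ and $\Gamma''$ lie on the same side. By scaling, we can choose $y'\in\Gamma'$ and $y''\in\Gamma''$ with $y''-y'=G^*\alpha$ for some $\alpha\in\mathbb R^n$. Write $y'=G(\mu)\mathbf 1$ and put $G_\varepsilon=G(\mu^*+\varepsilon\mu)$. Then
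$$G_\varepsilon\mathbf 1=\varepsilon y',\qquad G_\varepsilon(\varepsilon^{-1}\mathbf 1+\alpha)=y''+\varepsilon\,G(\mu)\alpha .$$
For small $\varepsilon>0$, the cone of $G_\varepsilon$ therefore meets both $\Gamma'$ and $\Gamma''$. Proposition 3 gives $\Gamma'=\Gamma''$.

Hence $\Gamma^0$ and $\Gamma$ are the only components, and their closures meet only at $0$. Finally, a vector $v\in L$ satisfies $Hv\le0$ for every separator $H$. Thus $-v$ lies in both closures, and $v=0$. ∎

We now turn to general supports. For a class $B$, let $\mathbf S^B$ be the support in $\mathbb R^B$ whose color $j\in B$ consists of the restrictions $a_B=(a_i)_{i\in B}$ of the exponents $a\in S_j$. The objects attached to it carry a superscript $B$.

The diagonal block $G(\mu)_{BB}$ is the matrix $G^B(\mu_{|B})$, where $\mu_{|B}$ collects the weights with color in $B$. Since $G(\mu)$ is block triangular for a suitable order of the classes,
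$$\Omega^\times=\prod_B(\Omega^B)^\times . \tag{4}$$

Let $R$ be the set of nodes reachable from $B$, including $B$. Both $R$ and $R\setminus B$ are tight. Thus $V_B\subset\mathbb R^R$, and by (2) the rows $h_i$, $i\in B$, of any facet matrix are orthogonal to $\mathbb R^{R\setminus B}$. It follows that
$$(Hw)_B=H_{BB}\,w_B\qquad\text{for every facet matrix } H\text{ and every } w\in V_B. \tag{5}$$

**Lemma 6.** *Let $\Gamma$ be a component with facet matrix $H$. For every class $B$, the cone*
$$\Gamma_B=\{v\in\mathbb R^B:H_{BB}v>0\}$$
*is a component of $\operatorname{colint}\mathbf S^B$, with facet matrix $H_{BB}$. Moreover, $\Omega_\Gamma=\prod_B\Omega^B_{\Gamma_B}$.*

*Proof.* By (5), $H_{BB}$ is a separator for $\mathbf S^B$, and $(HG)_{BB}=H_{BB}G_{BB}$ for every $G=G(\mu)$.

Let $\mu\in\Omega_\Gamma$, so that $HG\lambda>0$ for some $\lambda\ge0$. Dropping the nonpositive contributions of the columns outside $B$ gives $H_{BB}G_{BB}\lambda_B>0$. By Lemma 1, $\Gamma_B$ lies in a component $\Delta$ of $\operatorname{colint}\mathbf S^B$, and $\mu_{|B}\in\Omega^B_\Delta$.

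Apply this to $\mu=\mu^i$, for $i\in B$. The $i$-th row of $H_{BB}$ vanishes on all columns of $G_{BB}$ except the $i$-th, on which it is positive. It is therefore positive on $\operatorname{int}\operatorname{cone}G_{BB}$, which contains $\Delta$. Thus $\Delta=\Gamma_B$, and $H_{BB}$ is a facet matrix.

We have shown that $\Omega_\Gamma\subset\prod_B\Omega^B_{\Gamma_B}$. By (4), this product is a connected subset of $\Omega^\times$, so Lemma 2 gives equality. ∎

In particular, $\Gamma^0_B=\mathbb R^B_{>0}$ is a component of $\operatorname{colint}\mathbf S^B$. Its digraph is the subgraph induced by $B$, so $\mathbf S^B$ is irreducible. A second component of $\operatorname{colint}\mathbf S^B$ need not come from a component of $\operatorname{colint}\mathbf S$. The obstruction involves the lineality space $\Lambda=C\cap(-C)$.

**Definition 7.** A class $B$ is *full* if $C^B=\mathbb R^B$. It is *reversible* if it is full, $L^B=\{0\}$, and $a_B=0$ for every exponent $a\in\Lambda$ whose color is outside $B$. The *signature* of a component $\Gamma$ is the set of classes $B$ such that $\Gamma_B\ne\mathbb R^B_{>0}$.

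We note that
$$B\text{ full}\ \Longrightarrow\ \mathbb R^B\subset\Lambda . \tag{6}$$
Indeed, given $v\in\mathbb R^B$, choose $g\in\sum_{j\in B}C_j$ with $g_B=v$. By (3), $v-g\ge0$, so $v\in C$. The same applies to $-v$.

**Theorem 8.** *The signature is a bijection from the components of the colorful interior to the sets of reversible classes. Hence a nonempty colorful interior is the disjoint union of exactly $2^k$ open simplicial cones, where $k$ is the number of reversible classes.*

*Proof.* By Proposition 5, the signature of $\Gamma$ determines all the $\Gamma_B$. These determine $\Omega_\Gamma$ by Lemma 6, and hence $\Gamma$ by Proposition 3. So the signature is injective.

*Every class in a signature is reversible.* Let $B$ belong to the signature of $\Gamma$, and let $H$ be a facet matrix of $\Gamma$. By Proposition 5, $B$ is full and $L^B=\{0\}$.

For each exponent $a\in\Lambda$, the vector $-a$ is a nonnegative combination of exponents. Summing these relations gives $\mu\ge0$ such that $\sum_a\mu_aa=0$ and $\mu_a>0$ for all exponents $a\in\Lambda$. Put
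$$w=\sum_{j\notin B}g_j(\mu)=-\sum_{j\in B}g_j(\mu).$$
The first expression gives $w_B\le0$ and $(Hw)_B\le0$. The second gives $w\in V_B$, so $H_{BB}w_B\le0$ by (5). Thus $-w_B$ lies in the closures of both components of $\operatorname{colint}\mathbf S^B$, and $w_B=0$. Now $w_B$ is the sum of the nonpositive vectors $\mu_aa_B$ over the exponents with color outside $B$. They all vanish, so $B$ is reversible.

*Every set of reversible classes is a signature.* For each reversible class $B$, choose a point $y^B$ of the second component of $\operatorname{colint}\mathbf S^B$. Let $h_i^B$, $i\in B$, be the rows of a facet matrix of that component. Extend all these vectors by zero outside $B$.

Since $\Lambda$ is a face of the polyhedral cone $C$, there is $\zeta\perp\Lambda$ with $\langle\zeta,a\rangle<0$ for every exponent $a\notin\Lambda$. We claim that, for $t>0$ large enough,
$$h_i^B+t\zeta\in K_i\qquad\text{for all reversible } B\text{ and all } i\in B .$$
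To see this, let $a$ be an exponent of color $j\ne i$.

- If $j\in B$, both $\langle h_i^B,a\rangle$ and $\langle\zeta,a\rangle$ are nonpositive.
- If $j\notin B$ and $a\in\Lambda$, both vanish, by reversibility.
- If $j\notin B$ and $a\notin\Lambda$, the negative term $t\langle\zeta,a\rangle$ dominates for large $t$.

Fix such a $t$, and then $s>0$ so large that
$$\langle h_i^B+t\zeta,\mathbf 1\rangle+s\langle h_i^B,y^B\rangle>0\qquad\text{for all reversible } B\text{ and all } i\in B .$$
Given a set $\mathcal T$ of reversible classes, define
$$y_{\mathcal T}=\mathbf 1+s\sum_{B\in\mathcal T}y^B. \tag{7}$$
Let $\widetilde H$ be the separator with rows $\tilde h_i=h_i^B+t\zeta$ for $i\in B\in\mathcal T$, and $\tilde h_i=e_i$ for all other $i$. By (6), the $y^B$ lie in $\Lambda$. Hence $y_{\mathcal T}\in C$ and $\langle\zeta,y^B\rangle=0$. The choice of $s$ now gives $\widetilde Hy_{\mathcal T}>0$, so $y_{\mathcal T}$ is colorful.

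To find the signature of its component, write $y_{\mathcal T}=G\mathbf 1$, where $G=G(\mu)$ has columns $g_j$. For every class $B$ and every $i\in B$,
$$\sum_{j\in B}\langle\tilde h_i,g_j\rangle\ \ge\ \langle\tilde h_i,y_{\mathcal T}\rangle>0 .$$
If $B\notin\mathcal T$, this says that $G_{BB}\mathbf 1>0$. If $B\in\mathcal T$, it implies $\langle h_i^B,G_{BB}\mathbf 1\rangle>0$ for all $i\in B$, because $\langle\zeta,g_j\rangle\le0$. In that case $G_{BB}\mathbf 1$ lies in the second component. By Lemma 6 and Proposition 3, the signature is $\mathcal T$. ∎

Every $k\in\{0,\dots,n\}$ occurs: take $S_i=\{e_i,-e_i\}$ for $i\le k$ and $S_i=\{e_i\}$ otherwise. For pointed exponents, (6) shows that no class is full, and we recover the single simplicial cone of [1].

**Corollary 9.** *Given rational exponents and one rational colorful vector, one can compute in polynomial time the full classes, the reversible classes, and vectors $u_0,\dots,u_k$ such that each component contains exactly one of the $2^k$ points $u_0+\sum_{r\in T}u_r$, $T\subset[k]$.*

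*Proof.* The proof of Proposition 3 computes $H^0$ by linear programming, and $H^0$ gives the classes. The conditions of Definition 7 are tested by linear programs. The proofs of Propositions 5, 4 and 3 compute $y^B$ and the $h_i^B$. One more linear program gives $\zeta$, and $t$ and $s$ solve explicit linear inequalities. This is a bounded number of rounds, each with polynomially many linear programs. The required vectors are the terms of (7), taken back to the original coordinates. ∎

## 4 A convex programming approach to find all the solutions

Let $f(X)=0$ be a classical or tropical system, and let $\bar X$ satisfy $f(\bar X)<0$. In both cases, the subdifferential $\partial f_i(X)$ is a nonempty convex subset of $\operatorname{conv}S_i$. The set
$$\mathcal M(X)=\{\mu\ge0: g_i(\mu)\in\partial f_i(X)\text{ for all } i\}$$
is therefore nonempty and convex. If $X$ is a solution, then
$$G(\mu)^\top(X'-X)\le f(X')\qquad\text{for all }\mu\in\mathcal M(X)\text{ and }X'\in\mathbb R^n. \tag{8}$$
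Taking $X'=\bar X$ shows that $\mathcal M(X)\subset\Omega$. So $\mathcal M(X)$ lies in a single component of $\Omega$. We call the solution *colorful* if this component is one of the $\Omega_\Gamma$.

The existence part of the next theorem follows the multiplier argument of [1], with strict feasibility in place of pointedness.

**Theorem 10.** *Let the system be strictly feasible. For every component $\Gamma$, there is exactly one solution $X_\Gamma$ with $\mathcal M(X_\Gamma)\subset\Omega_\Gamma$. It is the unique optimal point of* (CP$_y$) *for every $y\in\Gamma$. Distinct components give distinct solutions.*

*Proof.* Let $y\in\Gamma$, and write $y=\sum_jg_j$ with $g_j\in C_j$. The $g_j$ form a basis by Lemma 1. On the feasible set, we have $\langle a,X\rangle\le-\gamma_a$ for every exponent, so each $\langle g_j,X\rangle$ is bounded above. If their sum $\langle y,X\rangle$ is bounded below, then $X$ is bounded. Hence (CP$_y$) has an optimal point $X$.

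Slater's condition holds, so the Karush–Kuhn–Tucker conditions give
$$y=G(\mu)\lambda,\qquad \mu\in\mathcal M(X),\qquad\lambda\ge0,\qquad\lambda_if_i(X)=0\ \text{ for all } i.$$
Since $y$ is colorful, $\lambda>0$. Thus $f(X)=0$ and $\mu\in\Omega_\Gamma$, whence $\mathcal M(X)\subset\Omega_\Gamma$.

Conversely, let $X$ be any solution with $\mathcal M(X)\subset\Omega_\Gamma$, and take $\mu\in\mathcal M(X)$. If $X'\ne X$ is feasible, then $G(\mu)^\top(X'-X)$ is nonpositive by (8), and nonzero. Every $y\in\Gamma$ is a combination of the columns of $G(\mu)$ with positive coefficients, so $\langle y,X'\rangle<\langle y,X\rangle$. This proves both uniqueness claims. The last claim holds because the sets $\Omega_\Gamma$ are disjoint. ∎

The condition $C=\mathbb R^n$ means that the feasible set is bounded. In that case the colorful solutions have a simple arrangement.

**Corollary 11.** *If $C=\mathbb R^n$ and $\operatorname{colint}\mathbf S\ne\varnothing$, the colorful solutions $X_\Gamma$ of a strictly feasible system are the vertices of a $k$-dimensional parallelotope.*

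*Proof.* We use the coordinates (3). Let $\Gamma,\Gamma'$ be two components, and put $\delta=X_{\Gamma'}-X_\Gamma$. We claim that $\delta_B=0$ whenever $\Gamma_{B'}=\Gamma'_{B'}$ for all classes $B'$ reachable from $B$, including $B$.

By induction on the number of these classes, we may assume that $\delta_{B'}=0$ for those other than $B$. Let $G$ and $G'$ be the matrices given by points of $\mathcal M(X_\Gamma)$ and $\mathcal M(X_{\Gamma'})$. Then (8) yields
$$G_{BB}^\top\delta_B\le0\le (G'_{BB})^{\top}\delta_B .$$
By Lemma 6, the cones of both matrices contain the open set $\Gamma_B$. So $\delta_B$ is orthogonal to $\Gamma_B$, and the claim follows.

Since $\Lambda=\mathbb R^n$, no arc enters a reversible class from outside. By the claim, $(X_\Gamma)_B$ is independent of $\Gamma$ when $B$ is not reversible. When $B$ is reversible, it depends only on whether $B$ belongs to the signature of $\Gamma$, and its two values differ by Theorem 10. ∎

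There may be other solutions. For example, the system
$$\tfrac25(x_1+x_1^{-1})=1,\qquad \tfrac15x_1^{-1}(x_2+x_2^{-1})=1$$
has four positive solutions, and only the two with $x_1=2$ are colorful. Here both classes are full, but $\{1\}$ is not reversible. The next theorem shows that such classes are the only cause of additional solutions.

**Theorem 12.** *Suppose that $\operatorname{colint}\mathbf S\ne\varnothing$. The following are equivalent.*

- (a) *Every full class is reversible.*
- (b) *$\Omega=\bigcup_\Gamma\Omega_\Gamma$.*
- (c) *Every strictly feasible classical system with support $\mathbf S$ has only its $2^k$ colorful solutions.*
- (d) *Every strictly feasible tropical system with support $\mathbf S$ has only its $2^k$ colorful solutions.*

*Proof.* (a) ⇒ (b). The finite union $\bigcup_\Gamma\Omega_\Gamma$ is closed in $\Omega$, and the polynomial $\det G(\mu)$ is not identically zero. By density, it suffices to treat a positive $\mu\in\Omega^\times$.

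For each class $B$, (Z2) gives $\lambda>0$ with $G(\mu)_{BB}\lambda=\tau\lambda$, and $\tau\ne0$ by (4). If $\tau>0$, the cone of $G(\mu)_{BB}$ meets $\mathbb R^B_{>0}$. If $\tau<0$, then $C^B$ contains a negative vector as well as $\mathbb R_{\ge0}^B$, so $B$ is full. It is then reversible by (a), and Proposition 4 shows that the cone of $G(\mu)_{BB}$ meets $\operatorname{colint}\mathbf S^B$.

In both cases $\mu_{|B}\in\Omega^B_{\Delta_B}$ for a component $\Delta_B$, which equals $\mathbb R^B_{>0}$ if $B$ is not reversible. By Theorem 8, some component $\Gamma$ satisfies $\Gamma_B=\Delta_B$ for all $B$. Lemma 6 gives $\mu\in\Omega_\Gamma$.

(b) ⇒ (a). Let $B$ be full. The set $\Omega^B\setminus\Omega^B_{\Gamma^0_B}$ is relatively open by Lemma 2, and nonempty by Proposition 5. It therefore contains a point of $(\Omega^B)^\times$, which extends by (4) to some $\mu\in\Omega^\times$. By (b), $\mu\in\Omega_\Gamma$ for some $\Gamma$. Lemma 6 shows that $B$ belongs to the signature of $\Gamma$, so $B$ is reversible.

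(b) ⇒ (c) and (d). This follows from the definition of a colorful solution and Theorem 10.

(c) or (d) ⇒ (b). Let $\mu\in\Omega$, and choose $z$ with $G(\mu)^\top z<0$. The set
$$W=\{\nu\ge0:G(\nu)^\top z<0\}$$
is a convex subset of $\Omega$ containing $\mu$. It suffices to show that $W$ meets some $\Omega_\Gamma$.

For the classical case, choose a positive $p\in W$, scaled so that $\sum_{a\in S_j}p_a=1$ for all $j$, and put $\gamma_a=\log p_a$. For the tropical case, choose $b_j\in S_j$ with $\langle b_j,z\rangle<0$ for each $j$, and let $p\in W$ be the indicator vector of these exponents. Put $\gamma_a=0$ on them and $\gamma_a=-1$ elsewhere.

In both cases $f(0)=0$, $p\in\mathcal M(0)$, and $f(\varepsilon z)<0$ for small $\varepsilon>0$. By assumption the solution $0$ is colorful, so $p$ lies in some $\Omega_\Gamma$. ∎

By Corollary 9, condition (a) can be tested in polynomial time from one colorful vector. It is vacuous for pointed exponents, so the solution computed in [1] is then the only one. When $L=\{0\}$, which can be checked by linear programming, the support is the only input needed.

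**Corollary 13.** *Suppose that $L=\{0\}$. If no basis of $\mathbb R^n$ consists of one exponent of each color, then strictly feasible systems have no solution. Otherwise, the colorful interior is nonempty, and every strictly feasible system has exactly $2^k$ solutions, where $k$ is the number of full classes. For rational exponents, $k$ and the vectors of Corollary 9 can be computed in polynomial time. They provide an objective function for each solution.*

*Proof.* Proposition 4 gives $\Omega=\bigcup_\Gamma\Omega_\Gamma$. If there is no such basis, then $\Omega^\times=\varnothing$ by multilinearity of the determinant. Hence $\Omega=\varnothing$, and there is no solution.

Otherwise, matroid intersection [9] finds such a basis in polynomial time. Proposition 4, applied to its indicator vector, computes a colorful vector. Theorem 12 and Corollary 9 give the remaining claims. ∎

## 5 Solutions of irreducible systems

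Irreducibility holds, for instance, when each $S_i$ spans $\mathbb R^n$. The previous results then reduce to three cases.

**Theorem 14.** *Consider a strictly feasible classical or tropical system whose support is irreducible and has a colorful vector.*

1. *If $C\ne\mathbb R^n$, it has exactly one solution, which is colorful.*
2. *If $C=\mathbb R^n$ and $L=\{0\}$, it has exactly two solutions, both colorful.*
3. *If $C=\mathbb R^n$ and $L\ne\{0\}$, it has at least two solutions, exactly one of which is colorful.*

*Proof.* The only class, $[n]$, is not full in case (1) and is reversible in case (2). Theorem 12 applies to both.

In case (3), Proposition 5 and Theorem 10 give exactly one colorful solution $X$. Take an open ball containing the compact set $\{f\le0\}$. For $t\ge0$, the map $f+t\mathbf 1$ has no zero on the boundary of the ball, and for large $t$ it has no zero at all. So the Brouwer degree of $f$ on the ball, with respect to $0$, is zero.

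Every matrix in the generalized Jacobian of $f$ at $X$ is of the form $G(\mu)^\top$ with $\mu\in\mathcal M(X)$, and is thus invertible. By Clarke's inverse function theorem [5], $f$ is a local homeomorphism at $X$. Its local degree there is $\pm1$, so $f$ has another zero. ∎

**Example 15.** Let $n\ge2$, and suppose that each $S_j$ spans $\mathbb R^n$ and that $C=\mathbb R^n$. Suppose also that, in every monomial of the $j$-th equation, all variables other than $x_j$ have an exponent below the average:
$$a_i<\tfrac1n(a_1+\dots+a_n)\qquad\text{for all } a\in S_j,\ i\ne j .$$
The linear form defined by $e_i-\mathbf 1/n$ is negative on $\widehat C_i\setminus\{0\}$. These $n$ forms sum to zero, so $L=\{0\}$. They vanish at $\pm\mathbf 1$, so both of these vectors are colorful. Being opposite, they lie in different components.

Every strictly feasible classical system with this support therefore has exactly two positive solutions, however many monomials it contains. They are the maximizer and the minimizer of $x_1\cdots x_n$ on the feasible set. An instance, with indices modulo $3$, is
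$$c_i\,x_i+\frac{c'_i}{x_{i+1}x_{i+2}}+c_i''\,\frac{x_i^2}{x_{i+1}}=1,\qquad i=1,2,3 .$$

In case (3) of Theorem 14, the additional solution can be hard to find. Let $A$ be a positive $n\times n$ matrix, and consider the tropical system
$$\max\big(-X_i,\ (AX)_i-1\big)=0,\qquad i\in[n].$$
It is strictly feasible and irreducible, with $C=\mathbb R^n$. The vector $-\mathbf 1$ is colorful and yields the solution $X=0$. This system is the standard complementarity formulation of the bimatrix game $(A,A^\top)$: its nonzero solutions, once normalized, are the symmetric Nash equilibria. Computing one is PPAD-hard, by [4] and the usual symmetrization of games. The instances with $L=\{0\}$ are solved in polynomial time by Corollary 13, so the problem is already PPAD-hard in case (3).

Two questions remain. When some full class is not reversible, what is the least number of solutions of a strictly feasible system? Theorem 10 gives the lower bound $2^k$, and Theorem 14 shows that it need not be attained. Second, our proofs use finitely generated cones. For arbitrary closed convex cones the sums $\widehat C_i$ need not be closed, and we do not know whether the number of components is still zero or a power of two.
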